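# Sharp Efficiency Bounds for Spatial Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faridani and Leung (2026) find the best rate at which a linear estimator can recover the uncontaminated effect of a spatial treatment when spillovers decay polynomially with distance. We determine the exact asymptotic trade-off between worst-case bias and worst-case variance over all designs and all estimators, linear or not. A block design with a linear estimator attains every point of this frontier, which also gives the exact constant in their minimax theorem for squared error. In one and two dimensions, when responses are a slow trend plus short-range variation, we obtain the constant in closed form, together with the exact minimax error probabilities. In the plane the bound is attained by a randomized hexagonal lattice whose spacing varies with the target density.

**JEL Codes:** C14, C21, C93

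**Keywords:** spatial experiments, interference, minimax constants, bias-variance trade-off

## 1 Introduction

A city testing new police patrols, or an ecologist placing reserves, must decide how far apart to put them. Nearby sites contaminate one another, while distant sites are necessarily few. Pollmann (2023) and Wang et al. (2023) provide causal frameworks for such interventions.

Faridani and Leung (2026), henceforth FL, pose the design problem. They consider a region of diameter of order $\lambda$ in $\mathbb R^d$ and spillovers bounded by $c\rho^{-\gamma}$ at distance $\rho$. They show that Matérn thinning estimates the average effect of a single site at rate $\lambda^{-d/(2+d/\gamma)}$, and that no design with a linear estimator has a faster rate. This leaves open what nonlinear estimators can achieve. It also does not rank the many designs that share the optimal rate.

We address both questions. Our main result is that, over all designs and estimators, the best attainable worst-case bias and variance satisfy
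$$
\text{bias}^{d/\gamma}\times\text{variance}\ \sim\ A_{d,\gamma}\,\frac{c^{d/\gamma}\sigma^2\|f\|_p^{2+d/\gamma}}{\lambda^d},\qquad p=\frac{2\gamma+d}{\gamma+d}.
$$
Here $f$ is the target density, $\sigma^2$ bounds the local second moment of responses, and $A_{d,\gamma}$ is defined through finite-dimensional games. No smoothness or stationarity of responses is needed.

If responses have no structure at the scale of the spacing between sites, the constant becomes $1$ on the line and $\sqrt3/2$ in the plane. In that case we also find the exact minimax probability of an error of any given size. The lower bound on this probability holds in every dimension and extends Theorem 2 of FL to all estimators.

For global effects under spatial interference, Leung (2022) and Faridani and Niehaus (2026) derive optimal rates for Horvitz-Thompson and linear estimators, respectively. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound minimax risks over all designs and estimators under correctly specified exposure mappings. To our knowledge, no sharp constant was previously available under decaying spillovers.

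Several of our tools are borrowed. Exact bias-variance frontiers go back to Low (1995) in Gaussian models; see also Derumigny and Schmidt-Hieber (2023). Least favorable one-dimensional families and bias-aware intervals follow Donoho (1994) and Armstrong and Kolesár (2018). Cutting the region into nearly homogeneous blocks is familiar from quantization (Zador, 1982). The planar constant rests on a theorem of Fejes Tóth (1967).

## 2 Setup

We work in FL's framework. The region is $\mathcal R=\lambda\Omega$ for a compact $\Omega\subset\mathbb R^d$, and units are distributed according to a known measure $\eta$. A *population* $Y$ specifies a nonrandom outcome $Y_x(S)$, measurable in $(x,S)$, for each location $x$ and finite set of sites $S\subseteq\mathcal R$. Fix an interval $\Delta$ of distances with right endpoint $\bar\Delta\in(0,\infty)$, and write $B(x,\rho)$ for a closed ball.

**Assumption 1 (Spillovers).** If $\rho\ge\bar\Delta$ and $S\cap B(x,\rho)=S'\cap B(x,\rho)$, then $|Y_x(S)-Y_x(S')|\le c\rho^{-\gamma}$.

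FL impose this for all $\rho>0$. We start at $\bar\Delta$ so that $c$ measures contamination without also capping the effect of interest. When $|Y|\le M$, our version implies theirs with constant $\max\{c,2M\bar\Delta^\gamma\}$.

### 2.1 Causal Estimand

Let $\mu(s,S)$ be the $\eta$-average of $Y_x(S)$ over $\{x:\|x-s\|\in\Delta\}$. This set is assumed to have finite positive measure for each $s\in\mathcal R$. Put $g_1(s)=\mu(s,\{s\})$ and $g_0(s)=\mu(s,\emptyset)$. The estimand is
$$
\theta_0=\int(g_1-g_0)\,dF,
$$
where $F$ has density $\lambda^{-d}f(\cdot/\lambda)$ and $f$ vanishes outside $\Omega$. Assumption 1 gives
$$
|\mu(s,S)-\mu(s,S')|\le c(\rho-\bar\Delta)^{-\gamma}\quad\text{if }\operatorname{dist}(s,S\triangle S')\ge\rho>2\bar\Delta. \tag{1}
$$

### 2.2 Design

A *design* is any distribution, fixed before outcomes are seen, of a random element $\omega$ that determines the treated set $\mathbf S$. Our lower bounds cover all designs. Our upper bounds use the following construction.

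Cut $[0,L)^d$ into unit cubes, called *tiles*, and cut each tile into *cells* of side $1/m$. An *index* is a pair $k=(i,j)$ with $i$ a cell and $j\in\{0,1\}$. For a set $T$ of cells, let $O(T)$ contain all indices $(i,0)$ and the indices $(i,1)$ with $i\in T$. A *plan* is a finitely supported distribution of pairs $(T,w)$, where $w$ is a vector of weights vanishing outside $O(T)$.

Given a plan and numbers $r,\ell>0$, proceed as follows, with all draws independent.

1. Cover $\Omega$ by a finite grid of cubes $D$, called *districts*, keeping those with $f_D=\sup_Df>0$. Put $\ell_D=\ell f_D^{-1/(d+\gamma)}$. Partition $\lambda D$ into *blocks*, which are copies of $[0,L)^d$ magnified by $\ell_Dr$. We adjust $\ell_D$ by a factor $1+O(r/\lambda)$ to make them fit.
2. In each block $Q$, draw $(T_Q,w_Q)$ from the plan. For each index $k=(i,j)$ of $Q$, draw $X_k$ uniformly in cell $i$.
3. A *rim tile* is one touching the boundary of its block. Switch each rim tile on or off by a fair coin. All other tiles are on.
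4. Treat each point $X_{i1}$, $i\in T_Q$, that lies in $\mathcal R$ and in a tile that is on.

### 2.3 Estimators

An *estimator* is any measurable function of $\omega$ and the outcomes $x\mapsto Y_x(\mathbf S)$. It is *linear* if it is linear in the outcomes for each $\omega$.

In the design above, say that two tiles of different blocks *conflict* if their distance is less than the smaller of their side lengths. Only rim tiles can conflict. Let $\chi_U$ be the indicator that tile $U$ is on and all tiles in conflict with it are off, divided by the probability of this event. Write $\chi_k=\chi_U$ for indices in $U$. With $N=(\lambda/r)^d$, our estimator is
$$
\hat\theta=\frac1N\sum_D\sum_{Q\subset\lambda D}\ell_D^d\sum_{k}w_{Q,k}\,\chi_k\,f(X_k/\lambda)\,\mu(X_k,\mathbf S), \tag{2}
$$
where terms with $X_k\notin\mathcal R$ are zero. As in FL's thinning, inverse probability weights compensate for the sites that are removed.

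## 3 Asymptotic Theory

Let $\lambda=\lambda_n\to\infty$, and let $r=r_n$ satisfy
$$
r=o(\lambda),\qquad r^{-\gamma}=O(N^{-1/2}). \tag{3}
$$
This covers FL's undersmoothed radii and their rate-optimal radius $r=\lambda^{d/(2\gamma+d)}$. We call the latter *balanced*, since it gives $r^{-\gamma}=N^{-1/2}=\lambda^{-d/(2+d/\gamma)}$.

Fix any $h=h_n$ with $r=o(h)$ and $h=o(\lambda)$. A *window* is a cube of the grid of side $h$ that is contained in $\mathcal R$.

**Assumption 2 (Bounded Response).** $|\mu(s,S)|\le M$ for all $s$ and $S$.

**Assumption 3 (Density).** $f$ is continuous on $\Omega$, and $\partial\Omega$ has Lebesgue measure zero.

**Assumption 4 (Local Second Moment).** The mean of $g_0^2+g_1^2$ on each window is at most $\sigma^2$.

Assumption 2 is the form in which FL use boundedness. Our lower bounds use populations for which $Y$ itself is bounded. Assumption 3, maintained throughout, is weaker than theirs. Assumption 4 only fixes a scale, because Assumption 2 implies it with $\sigma^2=2M^2$.

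Fix $c,\gamma,\sigma>0$, and let $\mathcal Y_n(M)$ be the set of populations satisfying Assumptions 1, 2 and 4. A *procedure* is a sequence of designs and estimators. Write
$$
\operatorname{wc}\{\cdot\}=\sup_M\ \limsup_{n\to\infty}\ \sup_{Y\in\mathcal Y_n(M)}\{\cdot\}
$$
for the asymptotic worst case, and define
$$
\mathsf B=\operatorname{wc}\{r^\gamma|\mathbf E\hat\theta-\theta_0|\},\qquad 
\mathsf V=\operatorname{wc}\{N\operatorname{Var}\hat\theta\},\qquad 
\mathsf R=\operatorname{wc}\{N\,\mathbf E(\hat\theta-\theta_0)^2\}.
$$
Finally, put
$$
\kappa=\frac d\gamma,\qquad p=\frac{2+\kappa}{1+\kappa},\qquad I_f=\int f^p,\qquad \mathcal C=c^\kappa\sigma^2I_f^{1+\kappa}.
$$

### 3.1 Bias-Variance Frontier

The constant comes from a game on the block $[0,L)^d$. Let $a_{i1}=m^{-d}$ and $a_{i0}=-m^{-d}$. A *pattern* is an array $\{y_k(T):k\in O(T)\}$ such that
$$
|y_{ij}(T)-y_{ij}(T')|\le\operatorname{dist}(i,T\triangle T')^{-\gamma}
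$$
whenever both entries exist. Distances are between cells viewed as sets, and $0^{-\gamma}=\infty$. The uncontaminated values of a pattern are $y^\circ_{i1}=y_{i1}(\{i\})$ and $y^\circ_{i0}=y_{i0}(\emptyset)$.

Let $\mathcal K$ be the set of positive semidefinite matrices on the indices with trace at most $(Lm)^d$ and diagonal entries at most $L$. A plan has bias and variance coefficients
$$
b=L^{-d}\sup_y\mathbf E[w\cdot y(T)-a\cdot y^\circ],\qquad 
v=L^{-d}\sup_{K\in\mathcal K}\mathbf E[(w-a)^\top K(w-a)].
$$
Arrays that are constant in $T$ are patterns, so $b<\infty$ forces $\mathbf Ew=a$. Define
$$
\Gamma(L,m)=\inf_{\text{plans}}(2b+v),\qquad \Gamma=\limsup_{L\to\infty}\limsup_{m\to\infty}\Gamma(L,m),
$$
$$
A_{d,\gamma}=\max\{b^\kappa v:\ b,v\ge0,\ 2b+v=\Gamma\}=\Big(\frac\kappa2\Big)^\kappa\Big(\frac{\Gamma}{1+\kappa}\Big)^{1+\kappa}.
$$
Also let $A_2^\circ=\sqrt3/2$, and $A_d^\circ=2^{-d}\operatorname{Vol}B(0,1)$ for $d\ne2$. In particular $A_1^\circ=1$.

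**Theorem 1.** *The constant $A=A_{d,\gamma}$ lies in $[A_d^\circ,\infty)$, and the following hold.*

*(a) Every procedure with finite $\mathsf B$ and $\mathsf V$ satisfies $\mathsf B^\kappa\,\mathsf V\ge A\,\mathcal C$.*

*(b) For any $B,V>0$ with $B^\kappa V=A\mathcal C$, some procedure of the form (2) has $\mathsf B=B$ and $\mathsf V=V$. The Wasserstein distance from $\sqrt N(\hat\theta-\mathbf E\hat\theta)$ to the centered normal law of the same variance tends to zero, uniformly on each $\mathcal Y_n(M)$.*

*(c) For balanced $r$, the minimum of $\mathsf R$ over all designs and linear estimators is*
$$
\Big(1+\frac2\kappa\Big)\Big(\frac{\kappa A\mathcal C}{2}\Big)^{2/(2+\kappa)}.
$$
*No procedure has $\mathsf R$ below half of this value.*

Nonlinear estimators therefore cannot improve the frontier. Part (c) replaces the rate in FL's minimax theorem by an exact asymptotic risk.

**Remark 1.** The optimal spacing is proportional to $f^{-1/(d+\gamma)}$, whereas FL use one radius everywhere. A constant spacing in our construction would replace $I_f^{1+\kappa}$ in the upper bound by $\int f^2$. By Jensen's inequality this is strictly larger unless $f$ is uniform.

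### 3.2 Explicit Constants

A lattice can perform badly if responses oscillate at its own spacing. The next condition excludes this. Fix $h'=o(r)$ with $h/h'$ an integer, and cut the windows into cubes of side $h'$, called *patches*. Fix a nonnegative sequence $\iota_n\to0$.

**Assumption 5 (Separated Scales).** (i) On each window, the variance of $g_1$ under the uniform distribution is at most $\sigma^2$. (ii) For $j=0,1$, the squared difference between the means of $g_j$ on a patch and on its window, averaged over all patches, is at most $\iota_n$.

This describes a trend on the scale of the region plus local variation that averages out within patches.

**Theorem 2.** *Replace Assumption 4 by Assumption 5 in the definition of $\mathcal Y_n(M)$. Then part (a) of Theorem 1 holds with $A=A_d^\circ$ in every dimension. If $d\in\{1,2\}$, parts (b) and (c) also hold with $A=A_d^\circ$. The optimal plans use equally spaced sites for $d=1$ and a hexagonal lattice for $d=2$.*

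**Remark 2.** The variance of $g_0$ does not enter the bound, and these plans reserve only a vanishing share of the region for controls. In the plane, saturated Matérn thinning at radius $r$ with treatment probability $1/2$ treats $1/(2\pi r^2)$ sites per unit area. The hexagonal lattice with the same separation treats $4\pi/\sqrt3\approx7.3$ times as many.

### 3.3 Error Probabilities

FL state their lower bound in probability. For $\delta>0$, define
$$
\mathsf P(\delta)=\operatorname{wc}\Big\{\max_\pm\mathbf P\big(\pm\sqrt N(\hat\theta-\theta_0)>\delta\big)\Big\},\qquad 
\zeta(\delta)^2=\frac{C_\kappa\,\delta^{2+\kappa}}{A_d^\circ\,\mathcal C}.
$$
Here $C_\kappa=\max_{0\le x\le1}x^\kappa(1-x)^2$, and the maximum is attained at $x_*=\kappa/(2+\kappa)$.

**Theorem 3.** *Let $r$ be balanced. In every dimension, under either Assumption 4 or Assumption 5, every procedure has $\mathsf P(\delta)\ge\Phi(-\zeta(\delta))$, where $\Phi$ is the standard normal distribution function. Under Assumption 5 with $d\in\{1,2\}$, for each $\delta$ some procedure of the form (2) attains equality.*

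## 4 Practical Implementation

In the plane under Assumption 5, a target bias of $Br^{-\gamma}$ calls for hexagonal spacing $r(cI_f/B)^{1/\gamma}f(s/\lambda)^{-1/(2+\gamma)}$ near $s$.

For inference, take $r$ balanced, solve $\Phi(-\zeta(\delta))=0.025$, and set $B=x_*\delta$. The interval $\hat\theta\pm\delta N^{-1/2}$ then has asymptotic coverage of at least 95%. It shrinks at the optimal rate, which undersmoothing gives up, but it requires bounds on $c$ and $\sigma$. By Theorem 3, no design and estimator keep both one-sided error rates at 2.5% with a smaller $\delta$.

## 5 Conclusion

We have determined the exact bias-variance frontier for uncontaminated effects and, under separated scales, an optimal planar design. Three questions remain open: a closed form for $A_{d,\gamma}$, the exact mean squared error among nonlinear estimators, and the gain from knowing a specific bound $M$. The results are asymptotic, and we have not studied finite-sample performance.

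## Appendix A. Proofs of Main Results

Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $M$ and all tuning constants fixed, uniformly over the populations considered.

**Definition A.1.** A *shift family* is a set of populations $Y^{z,t}$, indexed by a finite-dimensional vector $z$ and $t\in[-1,1]$, with two properties.

1. $\theta_0=\alpha\cdot z+t\vartheta$ for some $\alpha$ and $\vartheta$.
2. For each $S$ there are a subspace $\mathcal O(S)$ and a vector $u(S)\in\mathcal O(S)$, with $\sup_S\|u(S)\|<\infty$, such that the outcomes under $S$ are a linear function of the projection of $z+tu(S)$ on $\mathcal O(S)$.

### A.1 Theorem 1

Lemma B.1 gives $A_{d,\gamma}<\infty$. The bound $A_{d,\gamma}\ge A_d^\circ$ is proved in Section A.2.

**Lower bound.**

*Step 1: the populations.* Fix $\ell>0$, $L$ and $\varepsilon\in(0,1)$, and let $m$ be large. Take $(y,K)$ from Lemma B.1 and $(J,q)$ from Lemma B.2. Put $c'=c/(1+\varepsilon)$ and $\sigma'=\sigma/(1+\varepsilon)$.

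Choose finitely many disjoint cubes $D\subset\Omega$ with $\underline f_D=\inf_Df>0$ and $\sum_D|D|\underline f_D^{\,p}\ge I_f-\varepsilon$. In this part of the proof, set $\ell_D=\ell\underline f_D^{-1/(d+\gamma)}$. Fill all but a vanishing fraction of $\lambda D$ with rows of $J$ adjacent blocks of magnification $\ell_Dr$. Let $\xi=(\xi_Q)$ be independent across rows, with density $q$ on each row.

Let $T_Q(S)$ be the set of cells of $Q$ that meet $S$. For $x$ in cell $i$ of $Q$, let $j=1$ if that cell contains a point of $S\cap B(x,\bar\Delta)$, and $j=0$ otherwise. Define
$$
Y_x^{z,t}(S)=\sigma'(K^{1/2}z_Q)_{ij}+t\,c'(\ell_Dr)^{-\gamma}y_{ij}(T_Q(S)).
$$
Outcomes outside the blocks are zero. We claim that there is an $M$ such that, for large $n$, $Y^{z,t}\in\mathcal Y_n(M)$ whenever $z$ is within $1/\varepsilon$ of the support of $\xi$.

Boundedness is immediate. For Assumption 1, let $S$ and $S'$ agree on $B(x,\rho)$ with $\rho\ge\bar\Delta$. They give the same $j$. Every cell in $T_Q(S)\triangle T_Q(S')$ contains a point outside $B(x,\rho)$. With $\varrho=\rho/(\ell_Dr)$, the two values of $y_{ij}$ therefore differ by at most
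$$
\min\{2\|y\|_\infty,\ (\varrho-2\sqrt d/m)_+^{-\gamma}\}.
$$
Lemma B.1 bounds $\|y\|_\infty$ independently of $m$. Hence for large $m$ this minimum is at most $(1+\varepsilon)\varrho^{-\gamma}$ for all $\varrho>0$, which gives Assumption 1.

If $s$ lies in cell $i$ at distance more than $\bar\Delta$ from its boundary, then
$$
g_j(s)=\sigma'(K^{1/2}z_Q)_{ij}+t\,c'(\ell_Dr)^{-\gamma}y_{ij}^\circ. \tag{A.1}
$$
Points within $\bar\Delta$ of a cell boundary occupy a fraction $O(1/r)$ of the volume. For $z$ in the support of $\xi$, the mean of $g_0^2+g_1^2$ on a row is thus at most $\sigma^2/(1+\varepsilon)+o(1)$. Rows have diameter $o(h)$. Moving $z$ by $1/\varepsilon$ changes a root mean square on a window by $O((r/h)^{d/2})$. Assumption 4 follows, and the claim is proved.

*Step 2: the shift structure.* Put $\pi_Q=F(Q)/L^d$, so that $\pi_Q\ge\underline f_D\ell_D^d/N$. Outcomes are linear in $(z,t)$, so $\theta_0=\alpha\cdot z+t\vartheta$. Define
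$$
\alpha_Q^*=\pi_Q\sigma'K^{1/2}a,\qquad \vartheta_Q^*=\pi_Qc'(\ell_Dr)^{-\gamma}a\cdot y^\circ.
$$
By uniform continuity, each cell of $Q$ has $F$-mass $(1+o(1))\pi_Qm^{-d}$. Together with (A.1), this gives $\alpha_Q=\alpha_Q^*+o(1/N)$ uniformly in $Q$. Hence $\|\alpha-\alpha^*\|^2=o(1/N)$. In the same way, $\vartheta=\sum_Q\vartheta_Q^*+o(r^{-\gamma})$.

If $w$ is supported on $O(T)$ and $K^{1/2}w=0$, then applying (B.1) to all multiples of $w$ shows that $w\cdot y(T)=0$. So there is a vector $u_T$ in $\mathcal O_T=K^{1/2}\mathbb R^{O(T)}$ with $(K^{1/2}u_T)_k=y_k(T)$ for $k\in O(T)$. We therefore have a shift family, with
$$
\mathcal O(S)=\bigoplus_Q\mathcal O_{T_Q(S)},\qquad u_Q(S)=\frac{c'(\ell_Dr)^{-\gamma}}{\sigma'}\,u_{T_Q(S)}.
$$

*Step 3: summing over blocks.* For any $\psi\in\mathcal O(S)$ we can write $\psi_Q=\pi_Q\sigma'K^{1/2}w$ with $w$ supported on $O(T_Q(S))$. Multiplying (B.1) by $\pi_Qc'(\ell_Dr)^{-\gamma}$ gives
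$$
2(\psi_Q\cdot u_Q-\vartheta_Q^*)+\frac{c'(\ell_Dr)^{-\gamma}}{\pi_Q\sigma'^2}\|\psi_Q-\alpha_Q^*\|^2\ \ge\ \Gamma(L,m)\,c'(\ell_Dr)^{-\gamma}F(Q).
$$
Use the lower bound on $\pi_Q$ and sum over $Q$ to obtain
$$
2r^\gamma\Big(\psi\cdot u(S)-\sum_Q\vartheta_Q^*\Big)+\frac{c'N}{\sigma'^2\ell^{d+\gamma}}\|\psi-\alpha^*\|^2\ \ge\ \Gamma(L,m)\,c'\ell^{-\gamma}(I_f-\varepsilon-o(1)).
$$
Let $\psi$ be given by Lemma B.3(a), with $B=(\mathsf B+\varepsilon)r^{-\gamma}$ and $V=(\mathsf V+\varepsilon)/N$, and take expectations. By (3), the term $3\varepsilon B$ in that lemma is at most $C\varepsilon N^{-1/2}$, where $C$ does not depend on the tuning constants. Let $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. The result is
$$
\frac{2\,\mathsf B\,\ell^\gamma}{cI_f}+\frac{\mathsf V}{\sigma^2I_f\,\ell^d}\ \ge\ \Gamma\qquad\text{for every }\ell>0. \tag{A.2}
$$
Minimizing over $\ell$ proves (a).

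**Upper bound.** Fix $M$, an integer $L\ge M^2/\sigma^2$, a plan with $b<\infty$, the districts, and $\ell$. Let $\bar I=\sum_D|D|f_D^p$. By Assumption 3, $\bar I\to I_f$ as the district grid is refined.

Call a block *interior* if it does not touch the boundary of $\lambda D$. There are $O(N)$ blocks, of which $o(N)$ are not interior. A tile of an interior block conflicts only with tiles touching it. For other blocks, the number of conflicts is $O(1)$.

*Step 4: bias.* Fix a block $Q$. For $k\in O(T)$, let $\tilde y_k(T)$ be the expectation of $\chi_kf(X_k/\lambda)\mu(X_k,\mathbf S)$ when $T_Q$ is set to $T$. We have $\chi_k\ge0$ and $\mathbf E\chi_k=1$, and positive distances between cells are at least $\ell_Dr/m$. So (1) shows that $\tilde y$ is a pattern multiplied by $c_D=(1+o(1))f_Dc(\ell_Dr)^{-\gamma}$. The negative of a pattern is a pattern, and hence
$$
|\mathbf E[w\cdot\tilde y(T)]-a\cdot\tilde y^\circ|\le c_DL^db.
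$$

The difference between $\tilde y^\circ_{ij}$ and $\mathbf E[f(X_{ij}/\lambda)g_j(X_{ij})]$ comes only from sites of other blocks. Let $\rho_U$ be the distance, before magnification, from the tile $U$ containing $i$ to the complement of the block. If $Q$ is interior and $\chi_U>0$, those sites are at distance at least $\ell_Dr\max\{1,\rho_U\}$. The difference is then at most $c_D\max\{1,\rho_U\}^{-\gamma}$. For other blocks it is $O(r^{-\gamma})$.

Let $e_L$ be the average of $\max\{1,\rho_U\}^{-\gamma}$ over the tiles of a block, so that $e_L\to0$ as $L\to\infty$. District $D$ has $N|D|/(L\ell_D)^d$ blocks. Summing,
$$
r^\gamma|\mathbf E\hat\theta-\theta_0|\le c\bar I\ell^{-\gamma}(b+2e_L)+o(1). \tag{A.3}
$$

*Step 5: contamination adds negligible variance.* Define $\hat\theta^*$ by replacing $\mu(X_{ij},\mathbf S)$ in (2) with $g_j(X_{ij})$. Define $\hat\theta^H$ by replacing it with $\mu(X_{ij},\mathbf S\cap B(X_{ij},Hr))$. By (1), $|\hat\theta-\hat\theta^H|\le C(Hr)^{-\gamma}$, with $C$ independent of $H\ge1$.

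The variable $N(\hat\theta^H-\hat\theta^*)$ is a sum of $O(N)$ bounded terms, each independent of all but $O(1)$ others. By (1), the term for index $k$ is $o(1)$ unless another sampled point lies within $\sqrt r$ of $X_k$. That event has probability $O(r^{-d/2})$. So the sum has variance $o(N)$. Using (3) and letting $H\to\infty$,
$$
N\operatorname{Var}(\hat\theta-\hat\theta^*)\to0. \tag{A.4}
$$

*Step 6: variance.* Let $Z_{ij}=f(X_{ij}/\lambda)g_j(X_{ij})/f_D$, so that $|Z_k|\le M$. Suppressing the subscript $Q$,
$$
\hat\theta^*-\theta_0=\frac1N\sum_Qf_D\ell_D^d\Big[(w-a)\cdot Z+a\cdot(Z-\mathbf EZ)+\sum_{U\text{ rim}}(\chi_U-1)\,w\cdot Z^U\Big], \tag{A.5}
$$
where $Z^U$ is $Z$ with the entries outside $U$ set to zero. The three resulting sums are centered and uncorrelated, since the points, plans and coins are independent.

Consider the first sum. By Assumption 4, the average of $\mathbf E[ZZ^\top]$ over the blocks of a district has trace at most $(Lm)^d(\sigma^2+o(1))$. Its diagonal entries are at most $M^2\le L\sigma^2$. So the first sum contributes at most $\bar I\ell^d\sigma^2v+o(1)$ to $N\operatorname{Var}\hat\theta^*$.

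The $Z_k$ are independent, so the second sum contributes at most $2\bar I\ell^dM^2m^{-d}+o(1)$.

For the third sum, a block has at most $2dL^{d-1}$ rim tiles. Hence $\frac{L}{4dM^2}\sum_{U\text{ rim}}\mathbf E[Z^UZ^{U\top}]$ belongs to $\mathcal K$. Since $|a\cdot Z^U|\le2M$, it follows that
$$
\sum_{U\text{ rim}}\mathbf E(w\cdot Z^U)^2\le C_dM^2(1+v)L^{d-1}. \tag{A.6}
$$
Here and below $C_d$ depends only on $d$. In interior blocks, $\operatorname{Var}\chi_U\le2^{3^d}$, and each $\chi_U$ is independent of all but $5^d$ others. The remaining blocks contribute $o(1)$. Combining these bounds with (A.4),
$$
N\operatorname{Var}\hat\theta\le\bar I\ell^d\Big[\sigma^2v+C_dM^2\Big(m^{-d}+\frac{1+v}L\Big)\Big]+o(1). \tag{A.7}
$$

*Step 7: normality and tuning.* We use Ross (2011, Theorem 3.6). If centered variables $W_i$ have a dependency graph of bounded degree and their sum has variance $s^2$, then the standardized sum is within Wasserstein distance
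$$
C\Big\{s^{-3}\sum\mathbf E|W_i|^3+s^{-2}\Big(\sum\mathbf EW_i^4\Big)^{1/2}\Big\}
$$
of the standard normal, where $C$ depends only on the degree.

Apply this to the block terms of $\sqrt N(\hat\theta^*-\theta_0)$, which are $O(N^{-1/2})$. The distance from the sum to $\mathcal N(0,s^2)$ is $O(N^{-1/2}(s^{-2}+s^{-1}))$. It is also at most $2s$, so it tends to zero uniformly. By (A.4), the same holds for $\sqrt N(\hat\theta-\mathbf E\hat\theta)$.

Now fix $M$ and $\varepsilon$. Choose $L$ large, then $m$ large, then a nearly optimal plan, and take districts with $\bar I\le I_f+\varepsilon$. Up to $o(1)$, the bounds (A.3) and (A.7) become $c\bar I\ell^{-\gamma}b'$ and $\sigma^2\bar I\ell^dv'$, where $b'>0$ and $2b'+v'\le\Gamma+\varepsilon$. Choose $\ell$ so that the first bound equals $B$. The second is then $c^\kappa\sigma^2\bar I^{1+\kappa}b'^\kappa v'/B^\kappa$, whose upper limit as $\varepsilon\to0$ is at most $A\mathcal C/B^\kappa$.

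Let $M\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$. The classes increase with $M$, so this gives one asymptotically normal procedure with $\mathsf B\le B$ and $\mathsf V\le A\mathcal C/B^\kappa$. Part (a) forces equality, proving (b).

**Mean squared error.** Let $r$ be balanced, and let $(B_*,V_*)$ minimize $B^2+V$ on the frontier. The minimum is the value in (c), and it is attained by (b).

The lines given by equality in (A.2) are the tangents to the frontier. Choose $\ell$ to give the tangent at $(B_*,V_*)$, namely $2B_*B+V=2B_*^2+V_*$. For a linear estimator, repeat Step 3 using Lemma B.3(b). After rescaling, this gives numbers with $B_n^2+V_n\le\mathsf R+o(1)$ and $2B_*B_n+V_n\ge2B_*^2+V_*$, up to an error that vanishes in the limits of Step 3. Since $B_n^2\ge2B_*B_n-B_*^2$, we get $\mathsf R\ge B_*^2+V_*$.

For any procedure, (a) gives $\mathsf R\ge\max\{\mathsf B^2,\mathsf V\}\ge(A\mathcal C)^{2/(2+\kappa)}$. The frontier point with $B^2=V$ shows that the linear optimum is at most twice this. ∎

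### A.2 Theorem 2

**Lower bound.** Fix $\delta,\varepsilon>0$ and put $\sigma'=\sigma/(1+\varepsilon)$. Apply Lemma B.2 with the scalar $K=1$. Let $\xi=(\xi_P)$ be independent across patches, with density $q$ on $\mathbb R^J$.

Cut each patch $P$ into $2J$ equal slabs. Let $\phi_z$ equal $\sigma'z_{P,l}$ on slab $l$ and $-\sigma'z_{P,l}$ on slab $J+l$. On a window with center $s_W$, let
$$
\nu(s)=\delta r^{-\gamma}f(s_W/\lambda)^{1/(1+\kappa)}/I_f.
$$
Both functions are zero outside the windows. For $s\in S$, put
$$
\rho_s=\operatorname{dist}(s,S\setminus\{s\}),\qquad e_s=\big(\nu(s)-c(\rho_s+\bar\Delta)^{-\gamma}\big)_+.
$$
Define $Y_x^{z,t}(S)=\phi_z(s)+te_s$ if $S\cap B(x,\bar\Delta)$ is a single point $s$, and $Y_x^{z,t}(S)=0$ otherwise.

Suppose $S$ and $S'$ agree on $B(x,\rho)$, with $\rho\ge\bar\Delta$ and $S\cap B(x,\bar\Delta)=\{s\}$. Then they agree on $B(s,\rho-\bar\Delta)$. Their values of $\rho_s$ either coincide or both exceed $\rho-\bar\Delta$. This proves Assumption 1.

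We have $g_0=0$ and $g_1=\phi_z+t\nu$, so patch means equal window means. For $z$ within $1/\varepsilon$ of the support of $\xi$, outcomes are bounded and the mean of $g_1^2$ on each window is at most $\sigma^2/(1+\varepsilon)+o(1)$. Thus both Assumptions 4 and 5 hold for large $n$. Moreover $\theta_0=\alpha\cdot z+t\vartheta$, with
$$
\vartheta=(\delta+o(1))r^{-\gamma},\qquad\|\alpha\|^2=O((h'/\lambda)^d)=o(1/N). \tag{A.8}
$$

If $e_s>0$, then $\rho_s$ is at least a positive constant times $r$, so $s$ is alone in its patch. Let $u(S)$ have entry $\pm e_s/\sigma'$ in the coordinate of each such site, with the sign of its slab, and zeros elsewhere. This makes the populations a shift family, with $\mathcal O(S)$ the whole space.

We now bound $\sum_se_s^2$ uniformly in $S$. There are $O((\lambda/\sqrt{rh})^d)=o(N)$ sites with $\rho_s>\sqrt{rh}$, and they contribute $o(Nr^{-2\gamma})$. For the other sites with $e_s>0$, the definition of $C_\kappa$ gives
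$$
e_s^2\le C_\kappa c^{-\kappa}\nu(s)^{2+\kappa}(\rho_s+\bar\Delta)^d=(1+o(1))\,C_\kappa c^{-\kappa}\nu(s)^{2+\kappa}\rho_s^d.
$$
By Lemma B.4, the sum of $\rho_s^d$ over these sites in one window is at most $(h+2\sqrt{rh})^d/A_d^\circ$. Also $\int\nu^{2+\kappa}\,ds=(1+o(1))\delta^{2+\kappa}I_f^{-1-\kappa}Nr^{-2\gamma}$. Hence
$$
\sup_S\|u(S)\|\le(1+\varepsilon+o(1))\,\zeta(\delta)\,r^{-\gamma}\sqrt N. \tag{A.9}
$$

Apply Lemma B.3(a) with the sign of $t$ reversed, and with $B,V$ as in Step 3. It gives
$$
\vartheta-B\le\mathbf E[\psi\cdot u(\mathbf S)]\le(\mathbf E\|\psi\|^2)^{1/2}\sup_S\|u(S)\|.
$$
By (A.8) and (A.9), letting $n\to\infty$ and then $\varepsilon\to0$,
$$
\delta\le\mathsf B+\zeta(\delta)\sqrt{\mathsf V}\qquad\text{for every }\delta>0.
$$
Small values of $\delta$ show that $\mathsf B>0$. The choice $\delta=\mathsf B/x_*$ then gives $\mathsf B^\kappa\mathsf V\ge A_d^\circ\mathcal C$. The populations also satisfy Assumption 4, so comparison with Step 7 proves $A_{d,\gamma}\ge A_d^\circ$.

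For linear estimators and balanced $r$, Lemma B.3(b) and the Cauchy-Schwarz inequality give $\delta^2\le\mathsf R(1+\zeta(\delta)^2)$ in the same way. Taking $\zeta(\delta)^2=2/\kappa$ yields the lower bound in (c). The factor of two follows as before.

**Upper bound.** Let $d\le2$. Fix $\varepsilon>0$, an integer $H$ with $H^{-\gamma}\le\varepsilon$, a large integer $\Lambda$, and $m\ge2\sqrt d/\varepsilon$.

Take the equally spaced or hexagonal lattice with minimal distance $1+\varepsilon$. Mark the cells containing its points in $[0,\Lambda-2H-2]^d$. Call the cells of $[\Lambda-H-1,\Lambda-H)^d$ controls. Extend both sets with period $\Lambda$ in each coordinate. Marked cells are at distance at least $1$ from each other and at least $H$ from the controls. For large $\Lambda$, the volume $\bar A$ per marked cell is at most $(1+\varepsilon)^{d+1}A_d^\circ$.

Let $L$ be a multiple of $\Lambda$. Translate the arrangement by a uniform element of $m^{-1}\mathbb Z^d$ modulo $\Lambda$, and let $T$ be the set of marked cells in the block. Put $w_{i1}=\bar A$ on marked cells and $w_{i0}=-\Lambda^dm^{-d}$ on controls, with all other weights zero. Then $\mathbf Ew=a$, and $\sum_iw_{ij}=\sum_ia_{ij}$ for each $j$ in every draw. The separation gives $b\le1+\varepsilon$.

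Steps 4, 5 and 7 apply unchanged. In Step 6, the total absolute weight in a tile is bounded independently of $L$ and $m$. So the left side of (A.6) is at most $CM^2L^{d-1}$, with $C$ independent of $L$ and $m$. It remains to bound the first sum in (A.5). By independence,
$$
\mathbf E((w-a)\cdot Z)^2=\sum_k\operatorname{Var}(w_k)\operatorname{Var}(Z_k)+\mathbf E((w-a)\cdot\mathbf EZ)^2.
$$

All but $o(N)$ of the blocks meeting $\mathcal R$ lie inside a window. On such a block, $f(\cdot/\lambda)/f_D$ is within $o(1)$ of a constant in $[0,1]$. Each cell is a union of patches up to a fraction $O(h'/r)$ of its volume. Assumption 5(ii) therefore shows that, in mean square over these blocks, $\mathbf EZ_{ij}$ is within $o(1)$ of a number that does not depend on $i$. Such numbers cancel against $w-a$. The last term thus averages to $o(1)$.

Next, $\operatorname{Var}(w_{i1})\le\bar Am^{-d}$ and $\operatorname{Var}(w_{i0})\le\Lambda^dm^{-2d}$. By Assumption 5(i), the average of $\operatorname{Var}(Z_{i1})$ in a district is at most $\sigma^2+o(1)$. The first sum in (A.5) contributes at most
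$$
\bar I\ell^d\big(\bar A\sigma^2+\Lambda^dm^{-d}M^2\big)+o(1).
$$
Let $L,m\to\infty$ and then $\varepsilon\to0$. Step 7 now applies with $(b',v')$ arbitrarily close to $(1,A_d^\circ)$. This proves (b) and the upper bound in (c). ∎

### A.3 Theorem 3

Use the family of Section A.2 with some $\delta'>\delta$, with $z=\xi$ and $t=\pm1$. By (A.8), $\sqrt N\theta_0\to t\delta'$ in probability.

Given $\omega$, the data are a function of $\xi+tu(\mathbf S)$. The entries of $u$ are $O(r^{-\gamma})$, and (A.9) bounds its norm. Lemma B.5 holds along every sequence of sets $S$, and hence uniformly in $S$. It gives
$$
\mathbf P_{t=1}(\hat\theta\le0)+\mathbf P_{t=-1}(\hat\theta>0)\ge2\Phi\big(-(1+\varepsilon)^{3/2}\zeta(\delta')\big)-o(1).
$$
Outside events of vanishing probability, the first event implies $\sqrt N(\hat\theta-\theta_0)<-\delta$, and the second implies $\sqrt N(\hat\theta-\theta_0)>\delta$. A supremum over populations is at least an average over $\xi$. Letting $\varepsilon\to0$ and $\delta'\downarrow\delta$ proves the lower bound.

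For equality, use Theorem 2 with $B=x_*\delta$ and $V=A_d^\circ\mathcal C/B^\kappa$. The normal approximation gives $\mathsf P(\delta)\le\Phi(-(\delta-B)/\sqrt V)=\Phi(-\zeta(\delta))$. ∎

## Appendix B. Auxiliary Lemmas

### B.1 The Block Game

**Lemma B.1.** *We have $0\le\Gamma(L,m)\le4+5^d2^{3^d}$. There are a matrix $K\in\mathcal K$ and a pattern $y$ with $\|y\|_\infty\le L(4L^d+1)^2$ such that, for all $T$ and all $w$ supported on $O(T)$,*
$$
\Psi:=2\big(w\cdot y(T)-a\cdot y^\circ\big)+(w-a)^\top K(w-a)\ \ge\ L^d\,\Gamma(L,m). \tag{B.1}
$$

*Proof.* In each tile $U$, independently draw a uniform cell $i_U$ and a fair bit $j_U$. Put $T=\{i_U:j_U=1\}$. Let $E_U$ be the event that all other tiles touching $U$ have bit zero. Give index $(i_U,j_U)$ the weight $2(2j_U-1)\mathbf 1_{E_U}/\mathbf P(E_U)$, and give all other indices weight zero.

Then $\mathbf Ew=a$, and $|y_k(T)-y_k^\circ|\le1$ whenever $w_k\ne0$. So $b\le2$. Each tile has at most one nonzero weight, $\mathbf Ew_k^2\le2^{3^d}m^{-d}$, and the weights of each tile are independent of those of all but $5^d$ tiles. So $v\le5^d2^{3^d}$.

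For each $(T,w)$ and $\varepsilon\in(0,1]$, consider the closed set of $(y,K)$ on which $\Psi\ge L^d\Gamma(L,m)-\varepsilon$. Any finitely many of these sets have a common point. Otherwise, taking the smallest $\varepsilon$, the convex set of attainable vectors of values of $\Psi$ would miss an orthant. A separating hyperplane would then give a plan with $L^d(2b+v)\le L^d\Gamma(L,m)-\varepsilon$, which is impossible.

Now take the finitely many pairs in which $w$ has a single nonzero entry, equal to $\pm(2L^d+1)$. For any $y$, choose the pair that picks out its largest entry in absolute value, with the opposite sign. Since $\|a\|_1=2L^d$ and the entries of $K$ are bounded by $L$, this pair has $\Psi\le-2\|y\|_\infty+L(4L^d+1)^2$. These finitely many sets therefore have a compact intersection, on which $y$ obeys the stated bound. By compactness, all the sets have a common point. ∎

### B.2 Information Inequalities

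For a density $q$, write $\dot q=-\nabla q/q$ for its score and $\mathcal I=\mathbf E[\dot q\dot q^\top]$ for its information matrix.

**Lemma B.2.** *Let $K$ be positive semidefinite and $\varepsilon>0$. There are an integer $J$ and a symmetric density $q$ for $(\xi_1,\dots,\xi_J)$ such that $\sqrt q$ is smooth and compactly supported, $\mathcal I\preceq(1+\varepsilon)\mathrm{Id}$, and $G:=J^{-1}\sum_l\xi_l^\top K\xi_l\le\operatorname{tr}K+\varepsilon$ on the support.*

*Proof.* Under the standard normal density $\varphi$, as $J\to\infty$ we have $G\to\operatorname{tr}K$ in probability and $\mathbf E\|\nabla G\|^2=4\operatorname{tr}(K^2)/J\to0$. Let $\chi\in[0,1]$ be a fixed smooth function of $G$ that equals one below $\operatorname{tr}K+\varepsilon/2$ and zero above $\operatorname{tr}K+\varepsilon$. Multiply it by a sufficiently wide smooth radial cutoff. Then $\mathbf E\chi^2\to1$ and $\mathbf E\|\nabla\chi\|^2\to0$.

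Put $q=\chi^2\varphi/\mathbf E\chi^2$. For a unit vector $e$, with expectations still under $\varphi$,
$$
e^\top\mathcal Ie=\frac{\mathbf E(2\partial_e\chi-\chi\,e\cdot\xi)^2}{\mathbf E\chi^2}\le\frac{\big(1+2(\mathbf E\|\nabla\chi\|^2)^{1/2}\big)^2}{\mathbf E\chi^2}\to1.\qquad∎
$$

The next lemma extracts linear weights from an arbitrary estimator. It combines the Cramér-Rao inequality with a penalization argument in the manner of Ekeland (1974).

**Lemma B.3.** *Consider a shift family, a design and an estimator. Let $\xi$ consist of independent vectors with the density of Lemma B.2.*

*(a) Over all $t$ and all $z$ within $1/\varepsilon$ of the support of $\xi$, suppose that the supremum of the absolute bias is less than $B$ and that the variance is at most $V$. Then there is a vector $\psi=\psi(\omega)\in\mathcal O(\mathbf S)$ with*
$$
\mathbf E[\psi\cdot u(\mathbf S)]-\vartheta\le B,\qquad(\mathbf E\|\psi-\alpha\|^2)^{1/2}\le\sqrt{(1+\varepsilon)V}+3\varepsilon B. \tag{B.2}
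$$

*(b) If the estimator is linear, (B.2) holds for some such $\psi$ and some $B,V\ge0$ with $B^2+V$ at most the largest mean squared error over these populations.*

*Proof.* Let $\dot q$ now denote the score of the whole vector $\xi$. Its information matrix is again at most $(1+\varepsilon)\mathrm{Id}$.

(a) Truncating $\hat\theta$ at $\pm C$ does not increase its variance and changes its mean by at most $\mathbf E\hat\theta^2/C$. We may therefore assume that $\hat\theta$ is bounded. Write $\hat\theta=H(\omega,z+tu)$, where $H(\omega,\cdot)$ depends only on the projection on $\mathcal O(\mathbf S)$. Put $\bar H(\omega,x)=\mathbf E_\xi H(\omega,\xi+x)$, which is smooth in $x$ with bounded derivatives. The averaged bias
$$
\beta(x,t)=\mathbf E_\omega\bar H(\omega,x+tu)-\alpha\cdot x-t\vartheta
$$
satisfies $|\beta|\le B$ for $\|x\|\le1/\varepsilon$. Define
$$
\beta^*(t)=\max_{\|x\|\le1/\varepsilon}\{\beta(x,t)-3\varepsilon B\|x\|\}.
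$$
This function is Lipschitz with values in $[-B,B]$. So at some $t\in(-1,1)$ it has a derivative that is at most $B$.

Let $x$ be a maximizer for that $t$. It is interior, because the objective is at most $-2B$ on the boundary. Hence $\|\nabla_x\beta(x,t)\|\le3\varepsilon B$. Also $\beta^*-\beta(x,\cdot)$ is minimized at $t$, so $\partial_t\beta(x,t)\le B$.

Set $\psi=\nabla\bar H(\omega,x+tu)$, which lies in $\mathcal O(\mathbf S)$. The two derivative bounds read
$$
\|\mathbf E\psi-\alpha\|\le3\varepsilon B,\qquad \mathbf E[\psi\cdot u]-\vartheta\le B.
$$
With $\hat\theta$ evaluated at $Y^{\xi+x,t}$, differentiating the density gives $\psi-\mathbf E\psi=\mathbf E_\xi[(\hat\theta-\mathbf E_\omega\hat\theta)\,\dot q(\xi)]$. Apply the Cauchy-Schwarz inequality in the direction of this vector to get
$$
\|\psi-\mathbf E\psi\|^2\le(1+\varepsilon)\,\mathbf E_\xi(\hat\theta-\mathbf E_\omega\hat\theta)^2.
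$$
The right side has mean at most $(1+\varepsilon)V$, which proves (B.2).

(b) Here $\hat\theta=\psi\cdot(z+tu)$ for some $\psi\in\mathcal O(\mathbf S)$. Averaged over $z=\xi$ and $t=\pm1$, the mean squared error is
$$
\mathbf E((\psi-\alpha)\cdot\xi)^2+\mathbf E(\psi\cdot u-\vartheta)^2.
$$
For any vector $e$, the identity $\mathbf E[(e\cdot\xi)(e\cdot\dot q)]=\|e\|^2$ implies $\mathbf E(e\cdot\xi)^2\ge\|e\|^2/(1+\varepsilon)$. Take $B=|\mathbf E[\psi\cdot u]-\vartheta|$ and $V=\mathbf E\|\psi-\alpha\|^2/(1+\varepsilon)$. ∎

### B.3 Packing and Testing

**Lemma B.4.** *If finitely many points and positive radii satisfy $\|s_i-s_l\|\ge\max\{\rho_i,\rho_l\}$ for $i\ne l$, then $A_d^\circ\sum_i\rho_i^d\le\operatorname{Vol}\bigcup_iB(s_i,\rho_i)$.*

*Proof.* The balls of radius $\rho_i/2$ have disjoint interiors, which settles $d\ne2$. For $d=2$ this is a theorem of Fejes Tóth (1967): if none of finitely many discs contains the center of another in its interior, their total area is at most $2\pi/\sqrt3$ times the area of their union. It also follows from Kadlicskó and Lángi (2023, Theorem 1), by dividing the radii by $1+\mu$ and letting their parameter $\mu$ tend to zero. ∎

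**Lemma B.5.** *Let $\xi=(\xi_P)$ consist of independent vectors with a fixed density $q$ from Lemma B.2. Suppose $\max_P\|u_P\|\to0$ and $\limsup\|u\|\le\bar u<\infty$. Then the two error probabilities of any test between $\xi-u$ and $\xi+u$ sum to at least $2\Phi(-\sqrt{1+\varepsilon}\,\bar u)-o(1)$.*

*Proof.* This is Le Cam's expansion (compare van der Vaart, 1998, Chapter 7). We may equivalently test $\xi$ against $\xi+2u$. Pass to a subsequence along which $\sum_Pu_P^\top\mathcal Iu_P\to s^2\le(1+\varepsilon)\bar u^2$.

Let $W_P=\{q(\xi_P-2u_P)/q(\xi_P)\}^{1/2}-1$. Taylor expansion of $\sqrt q$ in $L^2$ gives
$$
\mathbf E\big(W_P-u_P\cdot\dot q(\xi_P)\big)^2=O(\|u_P\|^4),\qquad \mathbf EW_P=-\tfrac12u_P^\top\mathcal Iu_P+O(\|u_P\|^3).
$$
The scores are independent, identically distributed and square integrable, so Lindeberg's condition holds. Thus $\sum W_P\Rightarrow\mathcal N(-s^2/2,s^2)$, while $\sum W_P^2\to s^2$ and $\max|W_P|\to0$ in probability.

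The log likelihood ratio $\log\mathcal L=2\sum\log(1+W_P)$ therefore converges in law to $\mathcal N(-2s^2,4s^2)$. The smallest sum of error probabilities is $\mathbf E\min\{1,\mathcal L\}$, which tends to $2\Phi(-s)$. ∎
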